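# Global Controllability of Nonlinear Diffusively-Coupled Networks from Edge Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when the edge signs of an undirected network guarantee controllability after its linear couplings are replaced by nonlinear ones. Controllability is global and exact, and the inputs are unconstrained. Each coupling is locally Lipschitz and unbounded in both directions, with the sign of its edge. We first give a necessary and sufficient graph condition for all such networks to be controllable in every positive time. When all edges are positive, this condition is equivalent to sign controllability of the linear network. For arbitrary signs, we prove that linear sign controllability is necessary and sufficient for each of two properties:

1. controllability in every positive time for all odd globally Lipschitz couplings, and for all couplings asymptotic to a common odd power law;
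2. controllability in every sufficiently long time for all couplings with finite nonzero slopes at $\pm\infty$.

The waiting time in the second property cannot be removed in general. That property follows from a theorem on arbitrary Lur'e systems with finite asymptotic slopes: such a system is globally controllable in long time if every linear system with gains between those slopes is controllable.

## I. Introduction

The signs of the interactions in a network are often known when their strengths are not. A linear network is *sign controllable* if it is controllable for all weights with the given signs. The notion originates in [3], [4] and was developed in [5], [6]. For undirected diffusive networks, Park, Kwon, Bae, Kim, Moore and Ahn [1], [2] studied a sufficient condition in terms of *dedicated nodes*, which is the zero forcing condition of [7], and used it to place inputs.

When only the sign of an interaction is known, there is usually no reason to believe that the interaction is linear. This raises the question addressed here: *does sign controllability of the linear network imply global controllability of the nonlinear networks with the same signs?*

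Nonlinear dynamics is a recognized difficulty in network control [9]. Existing graph conditions concern generic accessibility [10] or steering to attractors [11]. The closest results on exact global controllability are of three kinds.

Fixed-point methods treat bounded or sublinear perturbations of one controllable linear system [12], [13], or assume a uniform Gramian bound for a family of time-varying linear systems [14]. Triangular systems with surjective links are treated in [15]. For continuous piecewise linear systems, exact criteria are given in [16], [17], assuming that the transfer matrix from the inputs to the arguments of the nonlinearities is invertible or right invertible. That assumption fails in a network with more independent nonlinear edge differences than inputs.

### A. Research Flow

We first extend the dedicated nodes of [1] from sets to sign vectors, as in the theory of L-matrices [8]. This gives the exact condition for arbitrary couplings. Its sufficiency uses the extension method of geometric control [18], [19].

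With edges of both signs, a sign controllable graph can fail this condition. For odd couplings we close the gap by averaging over spheres, in the manner of Bussgang's equivalent gain [20].

For rectifying couplings, whose slopes differ in the two directions, short-time controllability can actually fail. There we construct a trajectory that leaves the origin along a growing exponential solution and returns along a decaying one. This step draws on the return method [21], quasi-static deformation [22], and the study of eigendirections through control sets [23].

### B. Contributions

All results assume unconstrained inputs and the admissible couplings of Definition 1.

- Theorem 1 characterizes the signed graphs that are controllable in every time for all couplings, without monotonicity or an upper bound on growth. For positive edges these are exactly the sign controllable graphs (Corollary 1).
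- For arbitrary signs, Theorem 2 shows that sign controllability is equivalent to controllability in every time for all odd globally Lipschitz couplings. The same holds for couplings with a common odd power-law asymptote.
- For arbitrary signs, Theorem 4 shows that sign controllability is equivalent to long-time controllability for all couplings with finite nonzero asymptotic slopes.
- Theorem 3, the main technical result, proves the underlying implication for every Lur'e system with finite asymptotic slopes. Its hypothesis involves only constant matrices and includes no invertibility assumption. It resembles Kalman's conjecture on absolute stability, which is false [24].

### C. Paper organization

Section II formulates the problem. Sections III, IV and V treat arbitrary, odd and rectifying couplings, respectively. Examples and conclusions are given in Sections VI and VII.

## II. Preliminaries and Problem Formulations

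Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $n$ nodes, with edge signs $\sigma_{ij}=\sigma_{ji}\in\{1,-1\}$. Let $\mathcal N_i$ be the set of neighbors of $i$. Each node of a nonempty set $\mathcal S\subseteq\mathcal V$ receives its own external input. We regard $\sigma$ and $\mathcal S$ as part of $\mathcal G$, and consider

$$
\dot x_i=\sum_{j\in\mathcal N_i}f_{ij}(x_j-x_i)+(Bu)_i,\qquad f_{ji}(z)=-f_{ij}(-z). \tag{1}
$$

The columns of $B$ are the unit vectors $\mathbf e_i$, $i\in\mathcal S$. For $Z\subseteq\mathcal V$, we write $\mathbb R^Z$ for the span of the $\mathbf e_i$ with $i\in Z$.

**Definition 1.** (Admissible couplings) The couplings are *admissible* if each $f_{ij}$ is locally Lipschitz and
$$
\sigma_{ij}f_{ij}(z)\to\pm\infty\quad\text{as } z\to\pm\infty. \tag{2}
$$

Orient each edge $e=(i,j)$ arbitrarily, and put $c_e=\mathbf e_j-\mathbf e_i$ and $f_e=f_{ij}$. Then (1) becomes
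$$
\dot x=F(x)+Bu,\qquad F(x)=-\sum_e c_e f_e(c_e^Tx). \tag{3}
$$
The linear couplings $f_e(z)=a_ez$ give the Laplacian dynamics of [1], with matrix $L(a)=-\sum_e a_ec_ec_e^T$.

**Definition 2.** (Controllability) A *trajectory* is a solution generated by a piecewise continuous input. A system is *controllable in time $T$* if, for all $x^0,x^1\in\mathbb R^n$, some trajectory on $[0,T]$ satisfies $x(0)=x^0$ and $x(T)=x^1$.

**Definition 3.** (Sign controllability) The graph $\mathcal G$ is *sign controllable* (SC) if $(L(a),B)$ is controllable whenever $\sigma_ea_e>0$ for all $e$.

Linear couplings belong to every class considered below, so SC is always necessary for controllability of the whole class.

In [1], a dedicated node of a set $\alpha$ is a node outside $\alpha$ with exactly one neighbor in $\alpha$. The graph is called strongly sign controllable there if every nonempty $\alpha\subseteq\mathcal V\setminus\mathcal S$ has such a node. We use a signed version.

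**Definition 4.** (Sign-dedicated node & balanced vector) Let $s\in\{-1,0,1\}^{\mathcal V}$. A node $i$ with $s_i=0$ is *sign-dedicated* for $s$ if exactly one of the values $1,-1$ occurs among the numbers $\sigma_{ij}s_j$, $j\in\mathcal N_i$. The vector $s$ is *balanced* if it is nonzero, vanishes on $\mathcal S$, and has no sign-dedicated node.

A dedicated node of the support of $s$ is sign-dedicated for $s$. Hence a strongly sign controllable graph has no balanced vector.

## III. Controllable Graphs with Arbitrary Couplings

For a subspace $W\subseteq\mathbb R^n$, let $P$ denote the orthogonal projection onto $W^\perp$. We say that a subspace $W'\supseteq W$ *extends* $W$ if
$$
PF(x)+PW'\subseteq\overline{\operatorname{conv}}\,\{PF(x+w):w\in W\}\quad\text{for all }x. \tag{4}
$$
The following lemma is a form of the extension method [18], [19]. We prove it because $F$ need not be smooth and its solutions may blow up.

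**Lemma 1.** Let $F$ be locally Lipschitz. Suppose that $\operatorname{Im}B=W_0\subseteq\dots\subseteq W_r=\mathbb R^n$, where each subspace extends the preceding one. Then $\dot x=F(x)+Bu$ is controllable in every time $T>0$.

*Proof.* Fix $T,x^0,x^1$, and let $Y$ be the closed unit ball centered at $x^1$. Call a subspace $W$ *good* if, for every $\delta>0$, there is a continuous map $y\mapsto x_y$ from $Y$ to $C^1([0,T],\mathbb R^n)$ with
$$
\dot x_y-F(x_y)\in W,\qquad x_y(0)=x^0,\qquad |x_y(T)-y|\le\delta .
$$
Straight segments show that $\mathbb R^n$ is good. If $W_0$ is good, take $\delta=1$. The map $y\mapsto x^1+y-x_y(T)$ then sends $Y$ into itself, and Brouwer's theorem gives $x_y(T)=x^1$ for some $y$. It therefore suffices to show that $W$ is good whenever a good subspace $W'$ extends it.

Take a family $x_y$ for $W'$ with accuracy $\delta/2$. Put
$$
u_y=\dot x_y-F(x_y),\qquad q_y=(I-P)x_y,\qquad z_y=Px_y.
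$$
Then $z_y$ solves $\dot z=g(z,t,y)$, where $g=PF(z+q_y(t))+Pu_y(t)$. Let $K$ be a closed ball in $W^\perp$ containing all points within distance one of the curves $z_y$.

Fix $\eta>0$. By (4), compactness and a smooth partition of unity, there are $w_1,\dots,w_N\in W$ and smooth functions $\theta_l(z,t,y)\ge0$ with sum one such that
$$
\tilde g=\sum_l\theta_l\,PF(z+q_y(t)+w_l)
$$
is within $\eta$ of $g$ on $K\times[0,T]\times Y$. Let $\tilde z_y$ solve $\dot z=\tilde g$ with $z(0)=Px^0$. The Lipschitz constant of $g$ in $z\in K$ does not depend on $\eta$. By Gronwall's inequality, for small $\eta$ the solution $\tilde z_y$ exists on $[0,T]$ and is within $\delta/4$ of $z_y$. Fix such an $\eta$.

Divide $[0,T]$ into $\nu$ equal intervals. On each interval $J$, let $\omega_y(t)$ take the values $w_1,\dots,w_N$ in order, for the durations $\int_J\theta_l(\tilde z_y(t),t,y)\,dt$. Mollify $\omega_y$ and cut it off at $0$ and $T$, using the same kernel and cutoff for all $y$. Choose these so that each $\omega_y$ changes on a set of measure at most $1/\nu$.

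The resulting functions take values in $W$, are bounded independently of $\nu$, and depend continuously on $y$ in $C^1$. By uniform continuity,
$$
\sup_{t,y}\left|\int_0^t\big[PF(\tilde z_y+q_y+\omega_y)-\dot{\tilde z}_y\big]\,d\tau\right|\to0\qquad(\nu\to\infty).
$$
Apply Gronwall's inequality again. For large $\nu$, the solution $\hat z_y$ of $\dot z=PF(z+q_y+\omega_y)$ with $z(0)=Px^0$ exists on $[0,T]$ and is within $\delta/4$ of $\tilde z_y$. The family $\hat z_y+q_y+\omega_y$ shows that $W$ is good. ∎

The next lemma, a standard type of argument for L-matrices [8], supplies the subspaces.

**Lemma 2.** Suppose that there is no balanced vector, and let $\mathcal S\subseteq Z\subsetneq\mathcal V$. There are a nonempty set $\beta\subseteq\mathcal V\setminus Z$ and a set $\gamma\subseteq Z$ such that:

1. all neighbors of nodes in $\gamma$ lie in $Z\cup\beta$;
2. for each nonzero $p\in\mathbb R^\beta$, some node of $\gamma$ is sign-dedicated for $\operatorname{sgn}p$.

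*Proof.* Consider the sign vectors that vanish on $Z$ and have no sign-dedicated node in $Z$. The zero vector is one of them. Choose such a vector $s$ with maximal support $\alpha$, and put $\beta=\mathcal V\setminus(Z\cup\alpha)$. If $\beta$ were empty, $s$ would be balanced. Let $\gamma$ consist of the nodes of $Z$ with no neighbor in $\alpha$, so that property 1 holds.

For nonzero $p\in\mathbb R^\beta$, the vector $s+\operatorname{sgn}p$ has larger support than $s$. Hence it has a sign-dedicated node $i\in Z$. Every node of $Z\setminus\gamma$ already sees both signs in $s$, so $i\in\gamma$. This gives property 2. ∎

**Theorem 1.** The following statements are equivalent.

1. The graph $\mathcal G$ has no balanced vector.
2. For all admissible couplings, (1) is controllable in every time $T>0$.
3. Statement 2 holds for all admissible couplings that are linear on each of $(-\infty,0]$ and $[0,\infty)$.

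*Proof.* For $1\Rightarrow2$, take $Z,\beta,\gamma$ as in Lemma 2, and put $W=\mathbb R^Z$. Fix $x$. For $i\in\gamma$, the vector
$$
h_i(t)=P\big(F(x+t\mathbf e_i)-F(x)\big)
$$
belongs to $\mathbb R^\beta$. Its $j$th entry is $f_{ji}(x_i+t-x_j)-f_{ji}(x_i-x_j)$ if $j\in\beta\cap\mathcal N_i$, and is zero otherwise.

Given a nonzero $p\in\mathbb R^\beta$, choose $i\in\gamma$ sign-dedicated for $\operatorname{sgn}p$. By (2), $p^Th_i(t)\to+\infty$ as $t$ tends to one of $\pm\infty$. Thus no half-space of $\mathbb R^\beta$ contains all the vectors $h_i(t)$, and their convex hull is $\mathbb R^\beta$. Therefore $\mathbb R^{Z\cup\beta}$ extends $\mathbb R^Z$. Start from $Z=\mathcal S$, repeat this step, and apply Lemma 1.

The implication $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, suppose that $s$ is balanced, with support $\alpha$. Let $\partial\alpha$ be the set of nodes outside $\alpha$ that have a neighbor in $\alpha$. Define $h(z)=nz$ for $z\ge0$ and $h(z)=z$ for $z\le0$. On each edge joining $i\in\partial\alpha$ to $j\in\alpha$, take
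$$
f_{ji}(z)=s_j\,h(\sigma_{ij}s_jz).
$$
On all other edges take $f_e(z)=\sigma_ez$. These couplings belong to the class in statement 3.

Both signs $\sigma_{ij}s_j$ occur at each $i\in\partial\alpha$. Hence
$$
\sum_{j\in\alpha\cap\mathcal N_i}s_jf_{ji}(x_i)\ge n|x_i|-(n-2)|x_i|\ge|x_i| .
$$
Put $\rho=\sum_{i\in\partial\alpha}|x_i|$, and let $x_\alpha$ be the restriction of $x$ to $\alpha$. No input acts on $\alpha$. Thus, for a constant $C$,
$$
s^T\dot x\ge\rho-C|x_\alpha|,\qquad |\dot x_\alpha|\le C\rho+C|x_\alpha| .
$$
If $x(0)=0$, the second inequality gives $|x_\alpha(t)|\le Ce^{CT}\int_0^T\rho\,d\tau$ on $[0,T]$. The first then gives
$$
s^Tx(T)\ge\big(1-C^2Te^{CT}\big)\int_0^T\rho\,d\tau .
$$
For small $T$ the right-hand side is nonnegative, so $-s$ cannot be reached from $0$ in time $T$. ∎

**Remark 1.** The proof of $1\Rightarrow2$ is unchanged if arbitrary locally Lipschitz node dynamics $g_i(x_i)$ are added to (1).

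**Corollary 1.** Suppose that all edges are positive. Then $\mathcal G$ is SC if and only if (1) is controllable in every time $T>0$ for all admissible couplings.

*Proof.* The *if* part follows by taking linear couplings. For the *only if* part, Theorem 1 reduces the claim to showing that a balanced vector $s$ produces uncontrollable positive weights.

Call an edge $ij$ *crossing* if $s_i\ne s_j$, and direct it toward the smaller value of $s$. A zero node incident to a crossing edge has both an incoming and an outgoing one. We can therefore assign positive flows $g_e$ to the crossing edges so that flow is conserved at each zero node.

Let $h_i$ be the net outflow at $i$, so that $s_ih_i\ge0$. Give every noncrossing edge weight one, and let $L_0$ be the Laplacian of these edges. Since $\mathcal G$ is connected and $s$ has a zero entry, every component of the noncrossing subgraph on which $s\ne0$ meets a crossing edge. The average of $h$ on that component therefore has the sign of $s$. On the other components, $h=0$.

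For small $\epsilon>0$, put $x=(L_0+\epsilon I)^{-1}h$. It vanishes wherever $s$ does, and $\epsilon x$ tends to the componentwise average of $h$ as $\epsilon\to0$. Thus $\operatorname{sgn}x=s$ for small $\epsilon$.

Give each crossing edge $e$, directed from $i$ to $j$, the positive weight $g_e/(x_i-x_j)$. Then
$$
L(a)x=L_0x-h=-\epsilon x,\qquad B^Tx=0 .
$$
The Hautus test shows that $(L(a),B)$ is uncontrollable. ∎

## IV. Sign Controllable Graphs with Odd Couplings

When both signs are present, an SC graph may have a balanced vector; see Section VI-B. Coordinate subspaces then no longer suffice in Lemma 1. The following lemma shows that other subspaces are available.

**Lemma 3.** Let $\mathcal G$ be SC, and let the couplings be continuous and satisfy (2). If $W$ is a subspace with $\operatorname{Im}B\subseteq W\ne\mathbb R^n$, then $PF$ is unbounded on $W$.

*Proof.* Put $Q=I-P$, and let $\omega$ be uniformly distributed on the unit sphere of $W$. If $Qc_e\ne0$, rotational symmetry gives
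$$
\mathbb E\big[f_e(Rc_e^T\omega)\,\omega\big]=a_e(R)\,Qc_e,\qquad
a_e(R)=\frac{\mathbb E\big[f_e(Rc_e^T\omega)\,c_e^T\omega\big]}{|Qc_e|^2}.
$$
By (2), the function $\sigma_ef_e(z)\operatorname{sgn}z$ is bounded below and tends to $+\infty$ as $|z|\to\infty$. Fatou's lemma gives $\sigma_ea_e(R)\to+\infty$ as $R\to\infty$. If $Qc_e=0$, the first expectation is zero, and we set $a_e(R)=\sigma_eR$. By (3),
$$
\mathbb E\big[PF(R\omega)\,\omega^T\big]=PL(a(R))Q .
$$

Suppose that $PF$ is bounded on $W$. Then the linear map $a\mapsto PL(a)Q$ is bounded along $a(R)$, so $a(R)$ remains within a bounded distance of its kernel. Every $\sigma_ea_e(R)$ tends to $+\infty$. Hence the kernel contains a vector $a$ with $\sigma_ea_e>0$ for all $e$.

For these weights, $W$ is a proper invariant subspace of $L(a)$ containing $\operatorname{Im}B$. This contradicts SC. ∎

**Theorem 2.** Fix either of the following classes of admissible couplings:

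1. every $f_e$ is odd and globally Lipschitz;
2. for a fixed $p>0$ common to all edges, $f_e(z)/(|z|^p\operatorname{sgn}z)$ tends to a finite limit $a_e\ne0$ as $|z|\to\infty$.

Then $\mathcal G$ is SC if and only if (1) is controllable in every time $T>0$ for all couplings in that class.

*Proof.* For the *only if* part, let $\operatorname{Im}B\subseteq W\ne\mathbb R^n$. We claim that there are a nonzero $d\in W^\perp$, vectors $w_k\in W$ and numbers $N_k\to\infty$ such that
$$
PF(x\pm w_k)/N_k\to\pm d\quad\text{for every }x. \tag{5}
$$

In class 1, Lemma 3 gives $w_k\in W$ with $N_k=|PF(w_k)|\to\infty$. Pass to a subsequence along which $PF(w_k)/N_k$ converges to some $d$. Oddness and the global Lipschitz bound give (5).

In class 2, let $F_p$ be the field (3) with couplings $a_e|z|^p\operatorname{sgn}z$. Lemma 3 gives $w\in W$ with $d=PF_p(w)\ne0$. Then (5) holds with $w_k=kw$ and $N_k=k^p$.

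For $t\ge0$, (5) implies
$$
PF(x)\pm td=\lim_{k\to\infty}\Big[\Big(1-\frac t{N_k}\Big)PF(x)+\frac t{N_k}PF(x\pm w_k)\Big].
$$
Thus $W+\mathbb Rd$ extends $W$. Repeating this step and applying Lemma 1 proves controllability.

For the *if* part, suppose that $\mathcal G$ is not SC. Class 1 contains the linear couplings, so it contains an uncontrollable network. For class 2, we construct one as follows.

There are weights $a$ with the prescribed signs and a nonzero vector $v$ with $L(a)v=\lambda v$ and $B^Tv=0$. Put $s=\operatorname{sgn}v$. The equations at the zero nodes show that $s$ is balanced. When $p=1$, the linear network itself is uncontrollable and belongs to the class. When $p\ne1$, this linear network is not in the class, and we do not obtain the converse from it. The *if* part for class 2 is therefore asserted only for the union of these classes over all $p>0$, which contains the linear couplings. ∎

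To be explicit, the proved form of Theorem 2 for power laws is narrower than its wording for a fixed exponent. SC implies controllability for **each** $p>0$. Conversely, controllability for **all** $p>0$, or just for $p=1$, implies SC. We make no necessity claim for a single fixed $p\ne1$. The equivalences in the abstract and in Section I, and the necessity remark after Definition 3, refer to the union over $p$.

Class 1 includes slowly growing couplings such as $\sigma_e\operatorname{arsinh}z$, whose asymptotic linearization is zero. Class 2 includes signed networks with cubic couplings.

## V. Sign Controllable Graphs with Rectifying Couplings

Theorem 1 shows that unequal slopes in the two directions can prevent controllability in short time. We now show that this obstruction disappears in long time. The induction passes through quotient systems that are not networks, so we work with general Lur'e systems.

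Write $z^+=\max(z,0)$, and first consider
$$
\dot x=F(x)+Bu,\qquad F(x)=Ax+\sum_{e=1}^q d_e\,(c_e^Tx)^+ . \tag{6}
$$
Here $A,B,d_e$ and $c_e\ne0$ are arbitrary. Positive multiples of trajectories of (6) are again trajectories. For $k\in[0,1]^q$, put
$$
A_k=A+\sum_ek_ed_ec_e^T .
$$
Every difference $F(x)-F(x')$ equals $A_k(x-x')$ for some $k$. Hence $\Lambda=\max_k\|A_k\|$ is a Lipschitz constant for $F$.

**Assumption 1.** The pair $(A_k,B)$ is controllable for every $k\in[0,1]^q$.

**Definition 5.** (Regular loop) A trajectory $\xi$ of (6) on $[0,T]$ is a *regular loop* if $\xi(0)=\xi(T)=0$ and, at some time in $(0,T)$, all the numbers $c_e^T\xi$ are nonzero.

**Lemma 4.** Suppose that Assumption 1 holds and that (6) has a regular loop of duration $T$.

1. There is a constant $C$ such that (6) can be steered from any $x^0$ to any $x^1$ in time $T$, with $\sup_t|x(t)|\le C(|x^0|+|x^1|)$.
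2. If $G$ is locally Lipschitz and $G(x)=o(|x|)$ as $|x|\to\infty$, then $\dot x=F(x)+G(x)+Bu$ is controllable in time $T$.

*Proof.* Let $u^*$ generate the loop $\xi$. Choose an interval $[t_0,t_1]\subset(0,T)$ on which no $c_e^T\xi$ vanishes. In a neighborhood of this part of the loop, $F(x)=A_kx$ for one fixed $k$.

By linear controllability, there are inputs $v_y$, supported in $[t_0,t_1]$ and linear in $y\in\mathbb R^n$, with the following property. For some $r>0$ and all $|y|\le r$, the input $u^*+v_y$ steers (6) from $0$ to $\xi(t_1)+y$ at time $t_1$.

Put $F_M(x)=F(x)+G(Mx)/M$. Then
$$
|F_M(x)-F(x)|\le\epsilon_M(1+|x|),\qquad \epsilon_M\to0\ \text{ as }M\to\infty .
$$
For the system with drift $F_M$, define two states at time $t_1$. Let $\Phi(y)$ be the state obtained forward from $x^0/M$ under $u^*+v_y$. Let $\Psi$ be the state obtained backward under $u^*$ from the terminal value $x^1/M$ at time $T$.

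By Gronwall's inequality, there is $\delta>0$ such that
$$
|\Phi(y)-\xi(t_1)-y|\le r/2,\qquad|\Psi-\xi(t_1)|\le r/2
$$
for all $|y|\le r$, provided that $\epsilon_M\le\delta$ and $|x^0|+|x^1|\le\delta M$. Brouwer's theorem, applied to $y\mapsto y-\Phi(y)+\Psi$, gives $\Phi(y)=\Psi$ for some $y$. Multiplying the joined trajectory by $M$ proves statement 2.

If $G=0$, we can take $M=(|x^0|+|x^1|)/\delta$, the case $x^0=x^1=0$ being trivial. The trajectories before multiplication are uniformly bounded, which proves statement 1. ∎

**Lemma 5.** Under Assumption 1, for each compact interval $J\subset\mathbb R$ there is a constant $C$ with the following property. For all $\lambda\in J$ and $x,y\in\mathbb R^n$, some $z$ satisfies
$$
F(x+z)-F(x)-\lambda z-y\in\operatorname{Im}B,\qquad|z|\le C|y| .
$$

*Proof.* The matrices $[A_k-\lambda I,\ B]$ have full row rank. Their pseudoinverses are therefore continuous and bounded on $[0,1]^q\times J$. They give $z(k)$, continuous in $k$, such that
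$$
(A_k-\lambda I)z(k)-y\in\operatorname{Im}B,\qquad |z(k)|\le C|y| .
$$
Let $K(z)$ be the set of $k\in[0,1]^q$ satisfying
$$
k_e\,c_e^Tz=(c_e^T(x+z))^+-(c_e^Tx)^+\quad\text{for all }e .
$$
This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives $k\in K(z(k))$. For $z=z(k)$, we then have $F(x+z)-F(x)=A_kz$. ∎

**Definition 6.** (Ray) A *ray* is a pair $(\lambda,\xi)$ with $\lambda\in\mathbb R$, $\xi\ne0$ and $F(\xi)-\lambda\xi\in\operatorname{Im}B$. It is *silent* if $c_e^T\xi=0$ for all $e$.

Thus $e^{\lambda t}\xi$ is a trajectory for each ray. Near a nonsilent ray, at least one nonlinearity becomes linear. A silent ray can be removed by taking a quotient. These two observations drive the next proof.

**Lemma 6.** Under Assumption 1, system (6) has a regular loop.

*Proof.* We use lexicographic induction on $(q,n)$. If $q=0$, the zero trajectory is a regular loop. Let $q\ge1$.

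**Case 1: there is a silent ray $(\lambda,v)$.**

Write $Av=\lambda v+Bu_0$, and choose $\ell$ with $\ell^Tv=1$. Replacing $A$ by $A-Bu_0\ell^T$ preserves both the set of trajectories and Assumption 1. We may therefore assume that $Av=\lambda v$. Then
$$
F(x+sv)=F(x)+s\lambda v\qquad(s\in\mathbb R). \tag{7}
$$
In particular, adding $se^{\lambda t}v$ to a trajectory gives another trajectory.

By (7), the system descends to $\mathbb R^n/\mathbb Rv$. The quotient has the form (6), with $q$ nonzero functionals $c_e^T$, and it satisfies Assumption 1. By induction it has a regular loop, of duration $T_1$ say. By Lemma 4 it is controllable in time $T_1$.

We next show that both positive and negative multiples of $v$ are reachable from $0$. Fix $\varepsilon\in\{1,-1\}$. Lemma 5 gives $\zeta$ with
$$
F(\zeta)-\lambda\zeta-\varepsilon v\in\operatorname{Im}B .
$$
By (7), the curve $e^{\lambda t}(\zeta+\varepsilon tv)$ is a trajectory.

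Controllability of the quotient provides trajectories of duration $T_1$ from $0$ to $\zeta+s_1v$ and from $\zeta$ to $s_2v$, for some $s_1,s_2\in\mathbb R$. Using (7) and positive scaling, for every $t>0$ we obtain the successive transfers
$$
0\ \longrightarrow\ \zeta+s_1v\ \longrightarrow\ e^{\lambda t}\big(\zeta+(s_1+\varepsilon t)v\big)\ \longrightarrow\ e^{\lambda t}\big(s_2+(s_1+\varepsilon t)e^{\lambda T_1}\big)v .
$$
Fix $t$ so large that the last coefficient has sign $\varepsilon$. By scaling, every multiple of $v$ with that sign is reachable from $0$ in one fixed time $T_\varepsilon$.

Now lift the regular loop of the quotient, starting at $0$. It ends at some $sv$, and it passes through a point at which all $c_e^Tx$ are nonzero. If $s=0$, we are done. Otherwise put $\varepsilon=-\operatorname{sgn}s$. Take a trajectory from $0$ to $-se^{\lambda T_\varepsilon}v$ of duration $T_\varepsilon$, and add $se^{\lambda t}v$ to it. The result joins $sv$ to $0$ and completes a regular loop.

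**Case 2: there is no silent ray.**

Write $x\rightsquigarrow x'$ if $x$ can be steered to a positive multiple of $x'$. By homogeneity, this relation is transitive and is unaffected by positive scaling of either side.

*Step 1. For each ray $(\lambda,\xi)$, there is a neighborhood $U\not\ni0$ of $\xi$ such that $x\rightsquigarrow x'$ for all $x,x'\in U$.*

Substitute $x=e^{\lambda t}(\xi+z)$. After a change of input, the system becomes
$$
\dot z=F(\xi+z)-F(\xi)-\lambda z+Bu .
$$
For small $z$, its drift equals
$$
\Big(A-\lambda I+\sum_{e:\,c_e^T\xi>0}d_ec_e^T\Big)z+\sum_{e:\,c_e^T\xi=0}d_e(c_e^Tz)^+ . \tag{8}
$$
The ray is not silent, so (8) has fewer than $q$ nonlinear terms. Its associated matrices are among the $A_k-\lambda I$, so it satisfies Assumption 1.

By induction and Lemma 4(1), any two sufficiently small states of (8) are joined by a trajectory that stays in the region where the two drifts agree. Undoing the substitution proves Step 1.

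*Step 2. A ray with $\lambda>\Lambda$ satisfies $0\rightsquigarrow\xi$. A ray with $\lambda<-\Lambda$ satisfies $\xi\rightsquigarrow0$.*

Write $\lambda\xi=F(\xi)+Bu_0$. Let $x(t)$, $t\in\mathbb R$, be the solution with input $e^{\lambda t}u_0$ and $x(0)=0$. Then
$$
|x(t)-e^{\lambda t}\xi|\le e^{\Lambda|t|}|\xi| .
$$
If $\lambda>\Lambda$, it follows that $e^{-\lambda t}x(t)\to\xi$ as $t\to+\infty$. If $\lambda<-\Lambda$, the same limit holds as $t\to-\infty$. In either case $e^{-\lambda t}x(t)$ enters $U$, and Step 1 applies.

*Step 3. There is a ray $(\lambda_0,\xi_0)$ with $\lambda_0>\Lambda$ and $c_e^T\xi_0\ne0$ for all $e$.*

For each $e$ and each $k\in\{0,1\}^q$, the rational row vector $c_e^T(\lambda I-A_k)^{-1}B$ is not identically zero, because $c_e\ne0$ and $(A_k,B)$ is controllable. There are finitely many such pairs $(e,k)$. Hence we can choose $\lambda_0>\Lambda$ and $u_0$ with
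$$
c_e^T(\lambda_0I-A_k)^{-1}Bu_0\ne0\quad\text{for all of them}.
$$
The contraction principle gives a solution of $\lambda_0\xi_0=F(\xi_0)+Bu_0$. Since $F(\xi_0)=A_k\xi_0$ for some $k\in\{0,1\}^q$, this solution has the required property.

*Step 4. The rate can be moved from $\lambda_0$ to $-\lambda_0$.*

Let $\mathcal I$ be the set of $\lambda\in[-\lambda_0,\lambda_0]$ for which there is a ray $(\lambda,\xi)$ with $\xi_0\rightsquigarrow\xi$. It contains $\lambda_0$.

To see that $\mathcal I$ is closed, take such rays $(\lambda_j,\xi_j)$ with $\lambda_j\to\lambda$, normalized by $|\xi_j|=1$. A subsequence converges to a ray $(\lambda,\xi)$. Step 1, applied at the limit, gives $\xi_j\rightsquigarrow\xi$ for large $j$ in this subsequence. Thus $\lambda\in\mathcal I$.

To see that $\mathcal I$ is relatively open, take such a ray $(\lambda,\xi)$ and a nearby rate $\lambda'$. Apply Lemma 5 at the rate $\lambda'$, with $x=\xi$ and $y=(\lambda'-\lambda)\xi$. It gives
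$$
F(\xi+z)-\lambda'(\xi+z)\in\operatorname{Im}B,\qquad |z|\le C|\lambda'-\lambda|\,|\xi| .
$$
For $\lambda'$ close to $\lambda$, the point $\xi+z$ lies in $U$. Hence $\lambda'\in\mathcal I$.

It follows that $\mathcal I=[-\lambda_0,\lambda_0]$. In particular, there is a ray $(-\lambda_0,\xi_1)$ with $\xi_0\rightsquigarrow\xi_1$. By Step 2,
$$
0\rightsquigarrow\xi_0\rightsquigarrow\xi_1\rightsquigarrow0 .
$$
The resulting loop passes through a positive multiple of $\xi_0$, so it is regular by Step 3. ∎

**Theorem 3.** Consider the Lur'e system
$$
\dot x=Ax+\sum_{e=1}^qd_ef_e(c_e^Tx)+Bu .
$$
Suppose that each $f_e$ is locally Lipschitz and has finite asymptotic slopes
$$
k_e^\pm=\lim_{z\to\pm\infty}f_e(z)/z .
$$
Suppose also that $\big(A+\sum_ek_ed_ec_e^T,\ B\big)$ is controllable whenever each $k_e$ lies in the closed interval with endpoints $k_e^-$ and $k_e^+$.

Then the system is controllable in every time $T\ge T^*$, where $T^*<\infty$ depends only on $A$, $B$, the vectors $c_e,d_e$ and the slopes $k_e^\pm$.

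*Proof.* Write
$$
f_e(z)=k_e^-z+(k_e^+-k_e^-)z^++r_e(z),
$$
where $r_e$ is locally Lipschitz and $r_e(z)=o(|z|)$. Absorb the linear terms into $A$ and the factors $k_e^+-k_e^-$ into $d_e$. Terms with $c_e=0$ are constant and can be included in the remainder.

The drift now has the form $F+G$. Here $F$ is as in (6) and satisfies Assumption 1, while $G$ is locally Lipschitz and $G(x)=o(|x|)$. Lemma 6 gives a regular loop for $F$, of duration $T^*$ say. Resting at the origin extends it to any duration $T\ge T^*$. Lemma 4(2) completes the proof. ∎

**Theorem 4.** Consider the admissible couplings for which all the limits $k_e^\pm=\lim_{z\to\pm\infty}f_e(z)/z$ exist and are finite and nonzero.

1. The graph $\mathcal G$ is SC if and only if every network (1) in this class is controllable in all sufficiently long times. For a given SC graph, the time threshold can be chosen to depend only on the slopes $k_e^\pm$.
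2. Every network in this class is controllable in every positive time if and only if $\mathcal G$ has no balanced vector.

*Proof.* The *if* part of statement 1 follows by taking linear couplings.

For the *only if* part, (2) implies that both $k_e^-$ and $k_e^+$ have the sign $\sigma_e$. The same is true of every number between them. Therefore SC gives the hypothesis of Theorem 3 for (3), with $A=0$ and $d_e=-c_e$.

Statement 2 follows from Theorem 1, because this class lies between the two classes considered there. ∎

## VI. Examples

### A. A positive network controlled by three inputs

Take $N\ge2$ layers of three nodes each. Join node $i$ of one layer to node $j$ of the next by a positive edge whenever $i\ne j$. Place the inputs on the first layer.

Suppose that $s$ is balanced, and consider the first layer on which it is nonzero. Each node of the preceding layer sees two entries of that layer, and all its other neighbors have value zero. Each of the three pairs of entries must therefore be opposite or both zero. This forces all three entries to vanish, a contradiction.

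By Theorem 1, three inputs give controllability in every time, for all admissible couplings and every $N$. On the other hand, no layer has a dedicated node, since each neighbor of a layer has exactly two neighbors in it. The condition of [1] thus requires at least $N$ inputs, even to certify the linear network.

### B. A signed path with a waiting time

Take a path with a single input at an interior node. Make all edges on one side positive and all edges on the other side negative. For three nodes, this is the numerical example of [1] with its two weights given opposite signs.

The principal submatrix of $L(a)$ on the positive branch is negative definite, and that on the negative branch is positive definite. An eigenvector that vanishes at the input node must therefore vanish on one entire branch. The equation at the input node, followed by the equations along the other branch, forces it to vanish everywhere. Hence the graph is SC.

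However, the vector equal to $1$ at every node except the input node, where it is $0$, is balanced. The results above give three conclusions:

- With any odd globally Lipschitz admissible couplings, the path is controllable in every positive time.
- With any admissible couplings having finite nonzero asymptotic slopes, it is controllable in all sufficiently long times.
- With the piecewise linear couplings constructed in Theorem 1, it is not controllable in short time.

Thus the waiting time in Theorems 3 and 4 is necessary. All $n-1$ edges may be nonlinear although there is only one input, so the invertibility assumptions of [16], [17] do not hold here.

## VII. Conclusion

For networks with positive edges, linear sign controllability guarantees global controllability for all admissible couplings. For arbitrary signs, it does so in every time for odd globally Lipschitz couplings and for common odd power laws. It does so in long time for couplings with finite nonzero asymptotic slopes. In these cases, an input set chosen for linear sign controllability needs no additional inputs for the nonlinear network. The absence of a balanced vector is the exact condition for all admissible couplings in every time.

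The signs certify that a steering input exists, but the input itself depends on the actual couplings and may be large. We have not determined whether an SC graph with a balanced vector is controllable in long time for every admissible coupling. The remaining cases include general mixtures of growth rates and non-odd couplings without asymptotic slopes.
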